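# Exact Graph Unlearning for Nonlinear Networks with Logarithmically Many Retrainings

Claude

*Autonomous unpublished manuscript*

## Abstract

When one user leaves a graph, the embeddings of all other users can change. This makes it hard to remove data from a trained graph neural network (GNN). The worst-case certificates developed for this problem concern linear or convex models, weaken with the degree of the removed node, and accumulate over requests. We remove all three restrictions.

Consider a depth-$K$ message-passing network with symmetric normalization and nonexpansive layers, such as a spectrally normalized ReLU graph convolutional network (GCN). We prove that on every $n$-node graph, and along every sequence of node, edge and feature removals, its loss function moves by only $O(K^2\log n)$ *in total*, in the supremum norm over the weights. For any finite model class $\Theta$, this yields exact unlearning with excess training loss $\alpha$ and $O(K^2\log|\Theta|\log n/\alpha)$ expected retrainings over the whole sequence, even if the entire graph is removed. A polynomial-time version covers GCNs with smoothed activations trained by noisy backpropagation.

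The dependence on $n$ and $\alpha$ is optimal, and it is determined by the aggregator. At fixed depth, mean aggregation requires $\Theta(\log^K n/\alpha)$ model changes in the worst case, while sum and max aggregation require $\Theta(n)$.

## 1 Introduction

Privacy laws allow individuals to withdraw their data, including from models already trained on it. Machine unlearning [2] seeks to honor such requests without paying for a new training run each time. Graph data are an important and difficult case. A GNN mixes the features of neighboring nodes, so a single request may alter every term of the training loss.

Chien, Pan and Milenkovic [1] began the theory of this problem. They distinguished node feature, edge and node unlearning, and extended the certified Newton update of [3] to simple graph convolutions (SGC) and generalized PageRank (GPR) models. They named nonlinear GNNs as the goal beyond their techniques, and left batch requests to future work. Even for linear models, their bound for node removal is quadratic in the degree and adds up linearly over requests. One must therefore either refuse requests from hubs, or retrain whenever a budget runs out.

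This leaves a basic question. *If users may leave an arbitrary graph in an arbitrary order, how often must a nonlinear GNN be retrained?*

We answer it with matching upper and lower bounds, summarized in Table 1. Our contributions are the following. First, we prove that under symmetric normalization the influence of all requests together is $O(K^2\log n)$. One hub can already have constant influence, so removing the whole graph costs little more than removing its worst node. The proof uses a potential function built from the resolvent of the propagation matrix. Second, we turn this bound into an exact unlearning mechanism that needs no convexity, no degree bound and no stability of the training trajectory. It covers all three request types and their batches. Short random walks decide whether a request requires any computation with the network. Third, we show that the bound is optimal and that other aggregators behave differently. Mean normalization was preferred in [1] because it gives better bounds for one request. Over a sequence of requests, it is exponentially worse in the depth. Complete proofs are in the Appendix.

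| Aggregator | Typical model | Worst-case number of model changes |
|---|---|---|
| Symmetric | GCN | $\Theta(\log n/\alpha)$ |
| Mean | GraphSAGE, the models of [1] | $\Theta(\log^K n/\alpha)$ |
| Sum or max | GIN, pooling networks | $\Theta(n)$ |

*Table 1. Optimal expected number of model changes over a whole sequence of node removals, at excess loss $\alpha\in[n^{-1/2},10^{-4}]$. The depth $K\ge3$, the Lipschitz constants and $|\Theta|\geq 2$ are fixed. The upper bounds count retrainings of an exact unlearner. The lower bounds hold for every accurate method.*

## 2 Related Works

**Graph unlearning.** The approach of [1] has been extended to batches of edges [5], to more flexible requests [6], and to approximate propagation with symmetric normalization [7]. These certificates rest on convexity assumptions. Scattering transforms [8] supply nonlinear features, but the features are not trained. Exact methods either partition the graph and retrain a part after each request [9], or use closed-form models, whose deeper layers must be solved again in full [10]. To our knowledge, no earlier work gives a logarithmic bound on the number of retrainings over arbitrary node removals, even for SGC.

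**Exact and nonconvex unlearning.** Noisy fine-tuning certifies removal for nonconvex models [13, 14], at the price of further training for each request. Ullah et al. [11] and Ullah and Arora [12] obtain exact unlearning of unstructured data by keeping the old model or recomputing it according to a rejection test. Our mechanism follows their principle. Our learners use two standard tools from differential privacy, the exponential mechanism [15] and the noise distribution of [17]. Exact unlearning of Gibbs learners is also studied in [16]. We implement the test by Poisson thinning [18]. The new ingredient is the bound on how often the test fails on graphs.

**Dynamic propagation.** Jayaram et al. [19] determine the cost of maintaining PageRank in directed graphs under monotone updates, where each propagation step costs a logarithmic factor. Our bounds for mean aggregation are counterparts of theirs. In particular, our lower bound adapts their tree with geometrically growing edge multiplicities to simple undirected graphs and node removals. Our main theorem shows that symmetric normalization escapes this phenomenon. The work [20] maintains nonlinear propagation under edge updates, whereas we maintain the distribution of trained weights.

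## 3 Preliminaries

**Notation.** Graphs are simple and undirected, with node set $[n]$, edge set $\mathcal E$ and adjacency matrix $\mathbf A$. Let $\tilde{\mathbf A}=\mathbf A+\mathbf I$, let $d_v$ be its row sums, and let $\tilde{\mathbf D}=\operatorname{diag}(d_v)$. The average of $d_v$ in the initial graph is $\bar d$. The symmetric and mean propagation matrices are
$$\mathbf S=\tilde{\mathbf D}^{-1/2}\tilde{\mathbf A}\tilde{\mathbf D}^{-1/2},\qquad \mathbf P=\tilde{\mathbf D}^{-1}\tilde{\mathbf A}.$$
The matrix $\mathbf S$ is symmetric and similar to the stochastic matrix $\mathbf P$, so $\|\mathbf S\|_{op}=1$. We write $\Sigma_k(\mathbf Q)=\sum_{i=0}^k\mathbf Q^i$, with $\Sigma_{-1}=0$. Absolute values, maxima and inequalities of vectors and matrices are entrywise. A prime marks a quantity after a removal.

**Requests.** A dataset $\mathcal D$ consists of a graph, features $\mathbf x_v$, and labels $y_v$ on a training set $T_r$. We use two elementary *steps*.

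- A *cut* removes one edge.
- An *erasure* of $v$ sets $\mathbf x_v=0$ and removes $v$ from $T_r$. Each node is erased at most once.

An edge request is a cut, and a node feature request is an erasure. A node request cuts every edge at the node and erases it, after which the node has no effect on the loss. A batch is a list of requests.

**Certified and exact removal.** The request sequence is arbitrary, but independent of the algorithm's randomness. A mechanism is *exact* for a randomized learner $A$ if, after every request, its stored state has the law of $A(\mathcal D')$, where $\mathcal D'$ is the current dataset. This is $(0,0)$-certified removal in the sense of [1, 3]. The mechanism is *$(0,\delta)$-certified* if the two laws are within total variation distance $\delta$. Hyperparameters, including $n$, stay fixed throughout.

## 4 Exact Graph Unlearning

### 4.1 The total influence of a request sequence

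For weights $\theta\in\Theta$ and a propagation matrix $\mathbf Q$, define the network and its loss by
$$\mathbf h_v^0=\mathbf x_v,\qquad \mathbf h_v^k=\phi_k\Big(\theta;\mathbf h_v^{k-1},\sum_u\mathbf Q_{vu}\mathbf h_u^{k-1}\Big),\qquad L(\theta,\mathcal D)=\frac1n\sum_{v\in T_r}\ell(\mathbf h_v^K,y_v).\tag{1}$$
Throughout this section $\mathbf Q=\mathbf S$. Each layer may have its own norm.

**Assumption 4.1.** For all $\theta$ and all arguments:

1. $\|\mathbf x_v\|\le1$.
2. $\|\phi_k(\theta;\mathbf s,\mathbf t)-\phi_k(\theta;\mathbf s',\mathbf t')\|\le B_k\max\{\|\mathbf s-\mathbf s'\|,\|\mathbf t-\mathbf t'\|\}$, where $B_k\ge1$.
3. $\|\phi_k(\theta;0,0)\|\le b_k$.
4. $\ell(\cdot,y)$ is $1$-Lipschitz and $\ell(0,y)=0$.

Put $\Lambda=(1+\sum_kb_k)\prod_kB_k$. The condition $\ell(0,y)=0$ only shifts $L$ by a quantity independent of $\theta$. The ReLU GCN of [4] has $\Lambda=1$ when its weight matrices have operator norm at most one. Appendix A.2 gives more examples.

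We assign each step a *charge* that depends only on the graph. Let $\mathbf a=\Sigma_{2K}(\mathbf S)\mathbf 1$ and $\mathbf g=\tilde{\mathbf D}^{-1/2}\mathbf a=\Sigma_{2K}(\mathbf P)\tilde{\mathbf D}^{-1/2}\mathbf 1$, and set
$$c=\begin{cases}2(g_u+g_v)(g'_u+g'_v)&\text{for a cut of }uv,\\ a_v&\text{for an erasure of }v.\end{cases}\tag{2}$$
For a sequence of $R$ requests, let
$$\rho=1+\ln\min\{R,\bar d\}\le1+\ln n.$$

**Theorem 4.2.** *Under Assumption 4.1, every step satisfies $\sup_\theta|L(\theta,\mathcal D)-L(\theta,\mathcal D')|\le2\Lambda c/n$. On every graph, the charges of every request sequence sum to $O(K^2n\rho)$. Hence the successive datasets satisfy*
$$\sum_t\sup_{\theta\in\Theta}|L(\theta,\mathcal D_t)-L(\theta,\mathcal D_{t+1})|=O(\Lambda K^2\rho).$$
*The implied constants are absolute.*

We sketch the main difficulty. Each cut has charge $O(K^2)$, which only gives a total influence of $O(\Lambda K^2\bar d)$. This can be linear in $n$. One hopes to do better because a cut changes the neighborhood of $v$ by a fraction $1/d_v$, and these fractions have a harmonic sum. However, the change at $v$ must be weighted by how strongly the network depends on $v$. Earlier removals can steer that dependence toward the nodes that are about to change. For mean aggregation, such steering gains a logarithmic factor at every layer (Section 5).

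To rule out steering under symmetric normalization, we use the potential
$$\Phi=(1-\gamma)\,\mathbf 1^T(\mathbf I-\gamma\mathbf S)^{-1}\mathbf 1\in[0,n],\qquad\gamma=1-\tfrac1{4K}.\tag{3}$$
It is a quadratic form in the inverse of $\tilde{\mathbf D}-\gamma\tilde{\mathbf A}$, a matrix that decreases in the semidefinite order under cuts. We show that
$$c\le320K^2\Big(2(\Phi'-\Phi)+\frac1{d'_u}+\frac1{d'_v}\Big).\tag{4}$$
A cut whose charge exceeds the harmonic term must therefore increase a bounded potential. This handles all layers at once.

### 4.2 The unlearning mechanism

Suppose the learner outputs a state $\omega$, which determines the model, with density proportional to $\exp(-U_{\mathcal D}(\omega))$. Call the learner *$\lambda$-regular* if every step satisfies
$$\sup_\omega|U_{\mathcal D}(\omega)-U_{\mathcal D'}(\omega)|\le\zeta:=\lambda c/n.$$
At each step, our mechanism keeps $\omega$ with probability
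$$\operatorname{keep}(\omega)=\min\Big\{1,\max\big\{e^{-2\zeta},\,e^{U_{\mathcal D}(\omega)-U_{\mathcal D'}(\omega)-\zeta}\big\}\Big\},\tag{5}$$
and otherwise retrains. It stores only $\omega$ and the current dataset.

**Theorem 4.3.** *For a $\lambda$-regular learner, the mechanism is exact. Over any request sequence it retrains $O(\lambda K^2\rho)$ times in expectation. If training and evaluating $U$ each take time at most $T_A\ge K(n+|\mathcal E|)$, its total expected time is $O(n+|\mathcal E|+\lambda K^2\rho\,T_A)$.*

The time bound includes all requests that do not cause retraining. Since $\operatorname{keep}(\omega)\ge e^{-2\zeta}$, the network needs to be evaluated only with probability $1-e^{-2\zeta}$. We sample this event without computing $\zeta$ (Appendix A.3).

**Corollary 4.4.** *Let Assumption 4.1 hold with $2\le|\Theta|<\infty$, and let $\alpha>0$. Train by sampling $\theta$ with probability proportional to $\exp(-\ln|\Theta|\cdot L(\theta,\mathcal D)/\alpha)$. Then the mechanism is exact, and after every request*
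$$\mathbb E\,L(\theta,\mathcal D')\le\min_{\theta^\star\in\Theta}L(\theta^\star,\mathcal D')+\alpha.$$
*The expected number of retrainings over the whole sequence is $O(\Lambda K^2\rho\log|\Theta|/\alpha)$.*

For weights stored in finite precision, $\log_2|\Theta|$ is at most the number of bits in the model. The accuracy guarantee is relative to the global optimum and does not deteriorate as requests arrive. Sampling from this law may be computationally hard, so we next treat gradient training.

### 4.3 Extension to training by backpropagation

Gradients of ReLU networks are discontinuous, and embeddings under $\mathbf S$ can have very different scales. We therefore smooth the activation at each node on that node's own scale. With $\mathbf m^k=\mathbf S^k\mathbf 1$, let
$$\mathbf h^k_v=m^k_v\,\sigma_k\Big(\frac{\mathbf W_k\sum_u\mathbf S_{vu}\mathbf h_u^{k-1}}{m_v^k}\Big).\tag{6}$$
If $\sigma_k$ is the ReLU or the identity, then $m_v^k$ cancels and (6) is the usual GCN layer.

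**Assumption 4.5.** Norms are Euclidean and $\|\mathbf x_v\|\le1$. The set $\Theta\subset\mathbb R^p$ consists of all weights with $\|\mathbf W_k\|_{op}\le1$. Each $\sigma_k$ acts coordinatewise, vanishes at zero, is $1$-Lipschitz, and has a $(1/\tau)$-Lipschitz derivative, where $0<\tau\le1$. Both $\ell(\cdot,y)$ and its gradient are $1$-Lipschitz, and $\ell(0,y)=0$.

For example, rounding the corner of the ReLU over an interval of length $\tau$ changes the loss of a width-$F$ GCN by at most $K\tau\sqrt F/2$, on every graph (Appendix A.2).

Training consists of $T$ noisy gradient evaluations $\mathbf o_t=\nabla L(\theta_t,\mathcal D)+\mathbf z_t$. The point $\theta_t\in\Theta$ may be any measurable function of $\mathbf o_1,\dots,\mathbf o_{t-1}$ and a data-independent seed. This allows momentum, adaptive step sizes and restarts. The state $\omega$ consists of the seed and $\mathbf o_1,\dots,\mathbf o_T$.

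**Theorem 4.6.** *Let Assumption 4.5 hold, and consider any such optimizer, graph and request sequence. Both noise laws below are centered and satisfy $\mathbb E\|\mathbf z_t\|^2\le\alpha^2$.*

1. *With independent noise of density proportional to $e^{-(p+1)\|\mathbf z\|/\alpha}$, exact unlearning is achieved with $O\big(K^5\rho\,Tp/(\tau\alpha)\big)$ expected retrainings.*
2. *With independent $\mathcal N(0,\alpha^2\mathbf I/p)$ noise, $(0,\delta)$-certified unlearning is achieved with $O\big(K^5\rho\sqrt{Tp\log(2n/\delta)}/(\tau\alpha)\big)$ expected retrainings.*
3. *The loss is $(4K^3/\tau)$-smooth. Projected gradient descent with step size $\tau/(4K^3)$ and $T=\lceil4K^3/(\tau\alpha^2)\rceil$ has expected squared projected-gradient norm $O(\alpha^2)$ at a uniformly random iterate.*

*In parts 1 and 2, the total expected time is $O(1+N)$ training runs, where $N$ is the stated bound.*

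Thus, for a fixed architecture and accuracy, forgetting the whole graph one request at a time takes the time of $O(\log n)$ training runs.

## 5 Optimality and the Choice of Aggregator

**Mean aggregation.** For $\mathbf Q=\mathbf P$ we obtain one logarithm per layer.

**Theorem 5.1.** *Let $\mathbf Q=\mathbf P$ and $n\ge2$, and let Assumption 4.1 hold. Every request sequence satisfies*
$$\sum_t\sup_\theta|L(\theta,\mathcal D_t)-L(\theta,\mathcal D_{t+1})|=O\big(\Lambda K(1+2\ln n)^K\big).$$
*The learner of Corollary 4.4 admits exact unlearning with $O(\Lambda K(1+2\ln n)^K\log|\Theta|/\alpha)$ expected retrainings.*

**Lower bounds.** Call a procedure *$\alpha$-accurate* if, after each request, it holds a model in $\Theta$ with expected excess loss at most $\alpha$. We allow it unlimited time, unlimited memory and advance knowledge of the requests. We do not require it to forget anything. Sum aggregation means $\mathbf Q=\tilde{\mathbf A}$. Max aggregation replaces the neighborhood sum in (1) by a maximum over the closed neighborhood.

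**Theorem 5.2.** *Let $n$ exceed an absolute constant, and let $n^{-1/2}\le\alpha\le10^{-4}$. In each case below, there are a depth-$K$ network with $|\Theta|=2$ and $\Lambda\le2$, a dataset, and a sequence of node requests on which every $\alpha$-accurate procedure changes its model the stated number of times in expectation.*

1. *Symmetric aggregation, $K\ge2$: $\ \Omega(\log n/\alpha)$.*
2. *Mean aggregation, $10K\ln(2K)\le\ln n$: $\ \Omega\Big(\frac1\alpha\Big(\frac{\ln n}{20K\ln(2K)}\Big)^{K}\Big)$.*
3. *Sum or max aggregation, $K\ge3$: $\ \Omega(n)$, even on forests.*

Retraining after each node request matches part 3, which completes Table 1. For a suitable $K=\Theta(\log n/\log\log n)$, part 2 gives $n^{\Omega(1/\log\log n)}$ changes at constant accuracy. At the same depth, symmetric normalization needs only $O(\log^3n)$ retrainings.

## 6 Conclusion

Nonlinear GNNs admit exact unlearning on arbitrary graphs, with no limit on the number of requests or the degrees of the removed nodes. Under the standard GCN normalization, logarithmically many retrainings suffice over the lifetime of the model, and that many model changes can be necessary. Mean, sum and max aggregation are provably more expensive, so the cost of forgetting is a reason to choose one aggregator over another.

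## Appendix

### A.1 Limitations and future research directions

**Scope.** Exactness is relative to the randomized learners above. It concerns the current state and does not hide earlier releases. The cost bounds are totals, and a single hub request may still cause retraining. Theorem 4.2 is deterministic and holds for adaptive requests, but exactness requires requests that do not depend on the model.

Accuracy refers to the training loss divided by $n$. To obtain accuracy $\alpha$ per labeled node while at least $\beta n$ labels remain, use $\beta\alpha$ in place of $\alpha$. The factor $\Lambda$ can be exponential in $K$ if the layers are expansive. We report no experiments.

**Tightness.** The lower bounds count model changes rather than running time. We do not claim that the powers of $K$, or the dependence on $\log|\Theta|$, $p$, $T$ and $\tau$, are optimal.

### A.2 Additional discussions

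**Models covered.** SGC and GCN have $\phi_k(\mathbf s,\mathbf t)=\sigma(\mathbf W_k\mathbf t)$, with $\sigma$ the identity or the ReLU. For the GPR models of [1], let the state be a list of blocks with the maximum norm. Each layer prepends the first block of $\mathbf s$ to $\mathbf t$, which is $1$-Lipschitz. Personalized PageRank propagation carries two blocks and uses the $1$-Lipschitz layer $(\mathbf s_1,(1-\beta)\mathbf t_2+\beta\mathbf s_1)$, where $\beta\in[0,1]$.

**Smoothing the ReLU.** The function $\sigma(s)=\int_0^s\min\{1,\max\{0,t/\tau\}\}\,dt$ satisfies Assumption 4.5 and is within $\tau/2$ of the ReLU. Using it in (6) adds an error of at most $m_v^k\tau\sqrt F/2$ at layer $k$. Since $\mathbf S\mathbf m^{k-1}=\mathbf m^k$, induction bounds the output error by $Km_v^K\tau\sqrt F/2$. The claim in Section 4.3 follows from $\mathbf 1^T\mathbf m^K\le n$.

### A.3 Algorithmic details

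We assume exact real arithmetic, and adjacency lists with constant-time edge deletion and neighbor sampling.

A *coin at $w$* chooses $i$ uniformly from $\{0,\dots,2K\}$ and runs $i$ steps of the walk $\mathbf P$ from $w$. If the walk ends at $x$, the coin shows heads with probability $d_x^{-1/2}$. Its overall probability of heads is $g_w/(2K+1)$. We use these coins to define *trials*.

- For a cut of $uv$, a trial tosses one coin in the old graph and one in the new graph, each at an independent uniform element of $\{u,v\}$. It succeeds if both show heads. Put $\bar c=8(2K+1)^2$.
- For an erasure of $v$, a trial tosses one coin at $v$ and succeeds on heads. Put $\bar c=(2K+1)\sqrt{d_v}$.

In both cases, (2) shows that a trial succeeds with probability $c/\bar c$.

**Algorithm 1 (one step from $\mathcal D$ to $\mathcal D'$).**

1. Run a Poisson number of independent trials, with mean $2\lambda\bar c/n$.
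2. If no trial succeeds, keep $\omega$ and stop.
3. Otherwise raise an *alarm*, and compute $c$, $\zeta$ and $\operatorname{keep}(\omega)$.
4. With probability $(1-\operatorname{keep}(\omega))/(1-e^{-2\zeta})$, replace $\omega$ by a fresh run of $A(\mathcal D')$.

### A.4 Proof of Theorem 4.2

We need three lemmas, which are proved in Appendices A.9–A.11. The first reduces the nonlinear network to a linear estimate.

**Lemma A.1.** *Run (1) with the same weights on $(\mathbf Q,\mathbf x)$ and $(\mathbf Q',\mathbf x')$, where $\mathbf Q,\mathbf Q'\ge0$. Put $\xi_v=\|\mathbf x_v-\mathbf x'_v\|$, $\nu_v=\|\mathbf h_v^K\|$ and $\Delta_v=\|\mathbf h_v^K-\mathbf h_v'^K\|$. Under parts 1–3 of Assumption 4.1,*
$$\boldsymbol\nu\le\Lambda\Sigma_K(\mathbf Q)\mathbf 1,\qquad \boldsymbol\Delta\le\Lambda\Sigma_K(\mathbf Q')\boldsymbol\xi+\Lambda\Sigma_{K-1}(\mathbf Q')\,|\mathbf Q-\mathbf Q'|\,\Sigma_{K-1}(\mathbf Q)\mathbf 1.$$
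*The Lipschitz condition is needed only among the origin and the arguments that occur in the two runs.*

**Lemma A.2.** *Every cut satisfies*
$$\|\mathbf a-\mathbf a'\|_1\le\mathbf 1^T\Sigma_{2K-1}(\mathbf S')\,|\mathbf S-\mathbf S'|\,\Sigma_{2K-1}(\mathbf S)\mathbf 1\le c.$$

**Lemma A.3.** *The potential (3) lies in $[0,n]$, and every cut satisfies (4).*

*Proof of the theorem.* We first claim that every step satisfies
$$(\mathbf S'^{\,l}\mathbf 1)^T\boldsymbol\Delta\le\Lambda c\qquad(0\le l\le K).\tag{7}$$
For a cut, $\boldsymbol\xi=0$ and $\mathbf S'^{\,l}\Sigma_{K-1}(\mathbf S')\le\Sigma_{2K-1}(\mathbf S')$. So (7) follows from Lemmas A.1 and A.2. For an erasure of $v$, we have $\mathbf S'=\mathbf S$ and $\boldsymbol\xi\le\mathbf e_v$. By symmetry of $\mathbf S$, the left side is at most $\Lambda\mathbf 1^T\Sigma_{2K}(\mathbf S)\mathbf e_v=\Lambda a_v$.

By (7) with $l=0$, the terms that remain in $nL$ change by at most $\Lambda c$ in total. An erasure may also drop one term, whose magnitude is at most $\nu_v\le\Lambda a_v$. This proves the bound for one step.

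Let $\mathcal H$ be the sum of $1/d'_u+1/d'_v$ over all cuts. Erasures do not change $\Phi$, so (4) telescopes:
$$\sum_{\rm cuts}c\le320K^2(2n+\mathcal H).$$
Each node is erased at most once. At that time, $a_v$ is at most its initial value plus the sum of its absolute changes. Initially $\|\mathbf a\|_1=\sum_{i=0}^{2K}\mathbf 1^T\mathbf S^i\mathbf 1\le(2K+1)n$. Lemma A.2 therefore gives
$$\sum_{\rm erasures}c\le(2K+1)n+\sum_{\rm cuts}c.$$

It remains to bound $\mathcal H$. The successive values of $d'_v$ are distinct positive integers. A node that loses $k$ edges thus contributes at most the harmonic number $H_k$. By Jensen's inequality,
$$\mathcal H\le\sum_v(1+\ln d_v)\le n(1+\ln\bar d),$$
where the degrees are the initial ones. Moreover, a node that is never removed loses at most $R$ edges. The removed nodes together contribute at most $\min\{R,n\}H_n\le nH_R$, because $H_k$ increases and $H_k/k$ decreases. Hence $\mathcal H\le2nH_R$ as well. It follows that $\mathcal H\le2n\rho$, and the total charge is $O(K^2n\rho)$. ∎

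### A.5 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of the theorem.* The number of successful trials is Poisson with mean $2\lambda c/n=2\zeta$. An alarm therefore has probability $1-e^{-2\zeta}$, independently of $\omega$, and Algorithm 1 keeps $\omega$ with probability (5).

Let $\pi$ and $\pi'$ be the densities of $A(\mathcal D)$ and $A(\mathcal D')$. If $\omega\sim\pi$, the new state has density
$$\operatorname{keep}\cdot\pi+\Big(1-\int\operatorname{keep}\cdot\pi\Big)\pi'.\tag{8}$$
Regularity makes the clipping in (5) inactive. Thus $\operatorname{keep}\cdot\pi$ is a constant multiple of $\pi'$, and (8) equals $\pi'$. Induction over the steps proves exactness.

By Theorem 4.2, the expected number of alarms is at most $\sum2\zeta=O(\lambda K^2\rho)$. Each alarm causes at most one retraining and costs $O(T_A)$, including the computation of $c$. Since $\sum\bar c=O(K^2(n+|\mathcal E|))$, all trials together take expected time $O(\lambda K^3(n+|\mathcal E|)/n)=O(\lambda K^2T_A)$. The remaining work is constant for each of at most $n+|\mathcal E|$ steps. These cost estimates do not use regularity. ∎

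*Proof of the corollary.* Let $\beta=\ln|\Theta|/\alpha$ and $U=\beta L$. By Theorem 4.2, the learner is $2\Lambda\beta$-regular, so Theorem 4.3 applies. If $\operatorname{Ent}(\pi)\le\ln|\Theta|$ denotes the entropy of its output, then
$$\beta\,\mathbb E_\pi L-\operatorname{Ent}(\pi)=-\ln\sum_\theta e^{-\beta L(\theta)}\le\beta\min_\theta L(\theta).$$
Dividing by $\beta$ gives the accuracy bound. ∎

### A.6 Proof of Theorem 4.6

The key observation is that a directional derivative of (6) is itself computed by a network of the form (1).

**Sensitivity of the gradient.** Fix $\theta\in\Theta$ and a unit direction $(\mathbf V_1,\dots,\mathbf V_K)$, so that $\|\mathbf V_k\|_{op}\le1$. Let $\mathbf j_v^k$ be the derivative of $\mathbf h_v^k$ in this direction. The triples $(m_v^k,\mathbf h_v^k,\mathbf j_v^k)$ start at $(1,\mathbf x_v,0)$. Layer $k$ aggregates them with $\mathbf S$ and applies
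$$(m,\mathbf h,\mathbf j)\mapsto\big(m,\ m\,\sigma_k(\mathbf W_k\mathbf h/m),\ \mathbf J(\mathbf V_k\mathbf h+\mathbf W_k\mathbf j)\big),\tag{9}$$
where $\mathbf J$ is the diagonal Jacobian of $\sigma_k$ at $\mathbf W_k\mathbf h/m$.

Let $\mathcal C_k=\{m>0,\ \|\mathbf h\|\le m,\ \|\mathbf j\|\le km\}$. Aggregation preserves this cone. The map (9) sends $\mathcal C_{k-1}$ into $\mathcal C_k$ and extends continuously by $0\mapsto0$.

Take two points of $\mathcal C_{k-1}$ whose components differ in norm by $e_m$, $e_h$ and $e_j$. Then
$$m\Big\|\frac{\mathbf h}m-\frac{\mathbf h'}{m'}\Big\|=\Big\|\mathbf h-\mathbf h'+(m'-m)\frac{\mathbf h'}{m'}\Big\|\le e_h+e_m.$$
So the second components of their images differ by at most $e_h+2e_m$. Since $\|\mathbf V_k\mathbf h+\mathbf W_k\mathbf j\|\le Km$, the third components differ by at most
$$\frac K\tau(e_h+e_m)+e_h+e_j\le e_j+\frac{2K}\tau(e_h+e_m).$$
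Consequently (9) is $(1+4/K)$-Lipschitz in the norm
$$\|(m,\mathbf h,\mathbf j)\|_*=\tfrac12\big(|m|+\|\mathbf h\|/K+\tau\|\mathbf j\|/K^3\big).$$
The inputs have norm at most one, and an erasure changes one input by at most one. Hence Lemma A.1 and (7) apply to the triples, with $\Lambda\le e^4$.

The directional derivative of $nL$ is $\sum_{v\in T_r}\langle\nabla\ell(\mathbf h_v^K,y_v),\mathbf j_v^K\rangle$. A remaining term changes by at most
$$\|\mathbf j_v^K-\mathbf j_v'^K\|+\|\mathbf h_v^K-\mathbf h_v'^K\|\,\|\mathbf j_v'^K\|\le\frac{2K^3}\tau\Delta_v+2K^2(\mathbf S'^K\mathbf 1)_v\Delta_v.$$
A dropped term has magnitude at most $Km_v^K\le Ka_v$. Apply (7) with $l=0$ and $l=K$, and maximize over directions. We obtain
$$\sup_{\theta\in\Theta}\|\nabla L(\theta,\mathcal D)-\nabla L(\theta,\mathcal D')\|\le\frac{\kappa c}n,\qquad\kappa=\frac{5e^4K^3}\tau.\tag{10}$$

**Part 1.** The norm of the noise is Gamma distributed with shape $p$ and scale $\alpha/(p+1)$. Its second moment is therefore at most $\alpha^2$. Relative to the law of the seed and Lebesgue measure, we may take
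$$U_{\mathcal D}(\omega)=\frac{p+1}\alpha\sum_{t=1}^T\|\mathbf o_t-\nabla L(\theta_t,\mathcal D)\|.$$
The points $\theta_t$ are functions of $\omega$ alone. By (10), the learner is $\lambda$-regular with $\lambda=T(p+1)\kappa/\alpha$. Evaluating $U$ costs one training run. Theorem 4.3 now gives the claim.

**Part 2.** Here $U_{\mathcal D}=\frac p{2\alpha^2}\sum_t\|\mathbf o_t-\nabla L(\theta_t,\mathcal D)\|^2$. The normalizing constant does not depend on the dataset, so $U_{\mathcal D}-U_{\mathcal D'}=\ln(\pi'/\pi)$. Set
$$\delta_0=\frac\delta{2n^2},\qquad s=\sqrt{2\ln(1/\delta_0)},\qquad\lambda=\frac{2s\kappa\sqrt{Tp}}\alpha.$$
Run Algorithm 1 with this $\lambda$. The cost bounds follow from Appendix A.5.

For one step, put $r=\operatorname{keep}\cdot\pi-e^{-\zeta}\pi'$. Then (8) equals $\pi'+r-(\int r)\pi'$, which is within total variation distance $\|r\|_1$ of $\pi'$. The function $r$ vanishes unless (5) is clipped. Considering the two kinds of clipping gives
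$$\|r\|_1\le e^{-\zeta}\Big(\Pr_\pi[\ln(\pi/\pi')>\zeta]+\Pr_{\pi'}[\ln(\pi'/\pi)>\zeta]\Big).$$

Let $\mu=\kappa c\sqrt{Tp}/(n\alpha)$, so that $\zeta=2s\mu$. Under $\pi$, the log-ratio $\ln(\pi/\pi')$ equals $\sum_t(\mu_t^2/2+\mu_tZ_t)$. Here $\mu_t$ is determined by the past, $Z_t$ is conditionally standard normal, and $\sum_t\mu_t^2\le\mu^2$ by (10). The exponential moment bound shows that the log-ratio exceeds $\mu^2/2+s\mu$ with probability at most $\delta_0$. The same holds with $\pi$ and $\pi'$ exchanged.

If $\mu\le2s$, this threshold is at most $\zeta$. If $\mu>2s$, then $e^{-\zeta}\le e^{-4s^2}\le\delta_0$. In both cases $\|r\|_1\le2\delta_0$. Each step is a Markov kernel and cannot increase earlier errors in total variation. There are at most $n^2$ steps, so the total error is at most $\delta$.

**Part 3.** Fix the graph and a unit direction, and compare two weight vectors at distance $e$. By induction, the arguments of $\sigma_k$ differ by at most $ke$, and the vectors $\mathbf h_v^k$ differ by at most $ke\,m_v^k$. By (9), layer $k$ adds at most $(k^2/\tau+2(k-1))e\,m_v^k$ to the difference of the vectors $\mathbf j_v^k$. Their final difference is thus at most $3K^3e\,m_v^K/\tau$.

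Since $\|\mathbf m^K\|_2^2\le n$, the directional derivatives of $L$ differ by at most
$$\frac en\sum_v\Big(\frac{3K^3}\tau m_v^K+K^2(m_v^K)^2\Big)\le Be,\qquad B=\frac{4K^3}\tau.$$

Let $\theta_{t+1}=\Pi_\Theta(\theta_t-\mathbf o_t/B)$ and $\mathbf G_t=B(\theta_t-\theta_{t+1})$. The projection inequality gives $\langle\mathbf o_t,\mathbf G_t\rangle\ge\|\mathbf G_t\|^2$. By smoothness,
$$L(\theta_{t+1})-L(\theta_t)\le-\frac{\|\mathbf G_t\|^2}{2B}+\frac{\|\mathbf z_t\|\|\mathbf G_t\|}B\le-\frac{\|\mathbf G_t\|^2}{4B}+\frac{\|\mathbf z_t\|^2}B.$$
As $|L|\le\mathbf 1^T\mathbf m^K/n\le1$, the average of $\mathbb E\|\mathbf G_t\|^2$ is at most $8B/T+4\alpha^2\le12\alpha^2$. The projected gradient $B(\theta_t-\Pi_\Theta(\theta_t-\nabla L(\theta_t)/B))$ differs from $\mathbf G_t$ by at most $\|\mathbf z_t\|$. ∎

### A.7 Proof of Theorem 5.1

Let $\mathbf w^k=(\mathbf P^T)^k\mathbf 1$, and note that $\Sigma_k(\mathbf P)\mathbf 1=(k+1)\mathbf 1$. By Lemma A.1, a step changes $L$ by at most $\Lambda c^{\rm mean}/n$, where
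$$c^{\rm mean}=\begin{cases}K\sum_{k=0}^{K-1}(\mathbf w'^k)^T|\mathbf P-\mathbf P'|\mathbf 1&\text{for a cut},\\ K+1+\sum_{k=0}^Kw_v^k&\text{for an erasure of }v.\end{cases}$$
Define
$$V_k=n+\sum_{\rm cuts}\|\mathbf w^k-\mathbf w'^k\|_1,\qquad F_k=\sum_{\rm cuts}(\mathbf w'^k)^T|\mathbf P-\mathbf P'|\mathbf 1.$$
Initially $\|\mathbf w^k\|_1=n$. Hence the sum over $v$ of the largest value ever taken by $w_v^k$ is at most $V_k$.

For a cut, the vector $|\mathbf P-\mathbf P'|\mathbf 1$ equals $2/d_i$ at each endpoint $i$ and vanishes elsewhere. At a fixed node, these degrees are distinct integers in $[2,n]$. Thus $F_k\le2V_k\ln n$. The matrix $\mathbf P^T$ does not increase the $\ell_1$ norm, and
$$\mathbf w^{k+1}-\mathbf w'^{k+1}=\mathbf P^T(\mathbf w^k-\mathbf w'^k)+(\mathbf P-\mathbf P')^T\mathbf w'^k.$$
Therefore $V_{k+1}\le V_k+F_k\le(1+2\ln n)V_k$, with $V_0=n$. Summing geometric series gives
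$$\sum c^{\rm mean}\le K\sum_{k<K}F_k+(K+1)n+\sum_{k\le K}V_k=O\big(Kn(1+2\ln n)^K\big).$$
For unlearning, evaluate (5) directly with $\zeta=\Lambda c^{\rm mean}\ln|\Theta|/(\alpha n)$. Exactness follows from (8), and each step retrains with probability at most $2\zeta$. ∎

### A.8 Proof of Theorem 5.2

**Common setup.** Let $\Theta=\{-1,1\}$. The network outputs $\theta h_v$, where the scalar $h_v$ does not depend on $\theta$. The training set $T_r$ has at least $n/4$ nodes and is never removed. All labels are $+1$, and $\ell(h,1)=\ln(1+e^{-h})-\ln2$. Then
$$L(-1,\mathcal D)-L(1,\mathcal D)=\frac1n\sum_{v\in T_r}h_v.$$
Features not specified below are zero. We pad graphs with isolated nodes, and networks with layers $\phi(\mathbf s,\mathbf t)=\mathbf s$.

Call a dataset *positive* if $h_v\ge12\alpha$ throughout $T_r$, and *negative* if $h_v\le-12\alpha$ throughout $T_r$. On such a dataset the wrong sign has excess loss at least $3\alpha$. An $\alpha$-accurate procedure therefore holds the right sign with probability at least $2/3$. Between a negative dataset and a later positive one, it changes its model with probability at least $1/3$. It suffices to produce many such pairs in disjoint time intervals.

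**An oscillating pool.** A *pool* consists of $f_+$ plus nodes and $f_-$ minus nodes. Its size is $f=f_++f_-$ and its *bias* is $(f_+-f_-)/f$. Fix $\eta\le1/16$ with $\eta\sqrt n\ge1$.

Starting from a balanced pool of size $f\ge2\sqrt n$, put $k=\lceil\eta f\rceil\le2\eta f$. A *round* removes $k$ plus nodes, then $2k$ minus nodes, then $k$ plus nodes. The bias first reaches at most $-\eta$, then at least $\eta$, and finally returns to zero. The remaining size is at least $(1-8\eta)f\ge\max\{f/2,e^{-16\eta}f\}$. A balanced pool of initial size at least $n^{0.7}$ thus supports $\Omega(\log n/\eta)$ rounds, during which its size stays at least $\sqrt n$.

**Part 1.** Take disjoint sets $T_r$, $X_+$ and $X_-$, each of size $N=\lceil n/4\rceil$, and a balanced pool of size $2\lfloor n/10\rfloor$. Give the nodes of $X_\pm$ the feature $\pm1$. Join every plus node to $T_r\cup X_+$ and every minus node to $T_r\cup X_-$. For $\mathbf h=\mathbf S^2\mathbf x$ and $v\in T_r$,
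$$h_v=\frac N{2N+1}\cdot\frac{\chi(f_+)-\chi(f_-)}{\sqrt{f+1}},\qquad\chi(s)=\frac s{\sqrt{s+1}}.$$
The derivative of $\chi$ on $[0,f]$ is at least $1/(2\sqrt{f+1})$. So $h_v$ has the sign of the bias and at least $1/12$ of its magnitude. Taking $\eta=144\alpha$ proves the claim.

**Part 2.** We adapt the tree of [19]. Set
$$s=2K,\qquad b=\Big\lfloor\frac{\ln n}{10K\ln s}\Big\rfloor\ge1,\qquad M=\lfloor n^{0.8}\rfloor,\qquad r=\Big\lfloor\frac n{2M}\Big\rfloor.$$
Then $s^{Kb}\le n^{0.1}$ and $r\le n^{0.2}$.

Take a complete $b$-ary tree with levels $0,\dots,K-1$. Replace the root by a group $T_r$ of $rM\in[n/4,n/2]$ nodes, and every other vertex by a group of $M$ nodes. The edge from a vertex at level $j-1$ to its $i$th child has weight $w=s^{(j-1)b+i}\le n^{0.1}$. Replace this edge by a biregular bipartite graph, in which nodes of $T_r$ have degree $w$ and all other nodes have degree $rw$. Since $rw\le n^{0.3}\le M$, such a graph can be formed from cyclic matchings, after splitting $T_r$ into $r$ blocks of size $M$.

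Join each leaf group completely to its own balanced pool of size $2\lfloor M/2\rfloor$. Plus and minus nodes have features $+1$ and $-1$. There are at most $Kb^K\le s^{Kb}$ pools and nonroot groups, so together they contain at most $n^{0.9}\le n/2$ nodes. The network computes $\mathbf h=\mathbf P^K\mathbf x$.

Visit the leaves in decreasing lexicographic order. At each leaf, run the rounds on its pool with $\eta=48\alpha$. Then remove all nonroot groups whose subtrees contain no unvisited leaf.

While a leaf is active, the path to it follows the last surviving child at each level. At each vertex on this path, the incident tree edges have distinct positive powers of $s$ as weights, and the forward edge has the largest. Counting the self-loop and summing a geometric series, the walk $\mathbf P$ moves forward with probability at least $1-1/s$. From any $v\in T_r$, it therefore reaches the active leaf group in $K-1$ steps with probability at least $1/2$.

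No pool can be reached in fewer than $K$ steps, and inactive pools contribute zero because they are balanced. At a node $y$ of the active leaf group, $(\mathbf P\mathbf x)_y=(f_+-f_-)/d_y$, with $d_y\le f+1+n^{0.3}\le2f$. Hence $h_v$ has the sign of the active bias and at least $1/4$ of its magnitude.

Every round thus yields a negative dataset and a positive one. There are $\Omega(b^{K-1}\log n/\alpha)$ rounds. The bound follows from $b\ge\ln n/(20K\ln(2K))$.

**Part 3.** For sum aggregation, use a star. Let $\lceil n/2\rceil$ of its leaves form $T_r$, and give $4\lfloor n/10\rfloor$ other leaves the features $\pm1$ in equal numbers. On $T_r$, the output $\mathbf h=\tilde{\mathbf A}^2\mathbf x$ equals the sum of all features. Removing leaves in the repeating sign order $+,-,-,+$ makes this sum cycle through $-1,0,1,0$. There are $\Omega(n)$ cycles.

For max aggregation, join a center to the $\lceil n/2\rceil$ nodes of $T_r$ and to $\lfloor n/10\rfloor$ middle nodes. Give each middle node two private leaves, with features $1$ and $1/2$. The three layers map the aggregate $t$ to $\min\{t,1-t\}$, to $t$, and to $t-1/4$, respectively.

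For $v\in T_r$, the value $h_v+1/4$ is the largest first-layer value within distance two of $v$. That value is zero on $T_r$ and at the center. At a middle node it is initially zero. It becomes $1/2$ when the leaf with feature $1$ is removed, and returns to zero when the other leaf is removed. Processing the middle nodes in turn makes $h_v$ alternate between $-1/4$ and $1/4$ a total of $\Omega(n)$ times. ∎

### A.9 Proof of Lemma A.1

Let $\boldsymbol\nu^k$ and $\boldsymbol\Delta^k$ be the corresponding vectors at layer $k$, and let $C_k=B_1\cdots B_k$. Assumption 4.1 gives
$$\boldsymbol\nu^k\le B_k\max\{\boldsymbol\nu^{k-1},\mathbf Q\boldsymbol\nu^{k-1}\}+b_k\mathbf 1.$$
Each of $\mathbf I$, $\Sigma_{k-1}(\mathbf Q)$ and $\mathbf Q\Sigma_{k-1}(\mathbf Q)$ is at most $\Sigma_k(\mathbf Q)$. By induction,
$$\boldsymbol\nu^k\le C_k(1+b_1+\dots+b_k)\Sigma_k(\mathbf Q)\mathbf 1.$$

Put $\mathbf r=(1+\sum_kb_k)|\mathbf Q-\mathbf Q'|\Sigma_{K-1}(\mathbf Q)\mathbf 1$. The identity $\mathbf Q\mathbf h-\mathbf Q'\mathbf h'=\mathbf Q'(\mathbf h-\mathbf h')+(\mathbf Q-\mathbf Q')\mathbf h$ yields
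$$\boldsymbol\Delta^k\le B_k\max\{\boldsymbol\Delta^{k-1},\ \mathbf Q'\boldsymbol\Delta^{k-1}+C_{k-1}\mathbf r\}.$$
Since $\mathbf Q'\Sigma_{k-2}(\mathbf Q')+\mathbf I=\Sigma_{k-1}(\mathbf Q')$, a second induction gives
$$\boldsymbol\Delta^k\le C_k\big(\Sigma_k(\mathbf Q')\boldsymbol\xi+\Sigma_{k-1}(\mathbf Q')\mathbf r\big).$$
Taking $k=K$ proves both claims. ∎

### A.10 Proof of Lemma A.2

As in [1], we telescope the powers: $\mathbf S^k-\mathbf S'^k=\sum_{i+j=k-1}\mathbf S'^i(\mathbf S-\mathbf S')\mathbf S^j$. As $k$ ranges over $1,\dots,2K$, each pair $(i,j)$ occurs at most once and satisfies $i,j\le2K-1$. This proves the first inequality.

For the second, let $\mathbf f=\Sigma_{2K-1}(\mathbf P)\tilde{\mathbf D}^{-1/2}\mathbf 1$. Then $\mathbf f\le\mathbf g$ and $\mathbf P\mathbf f\le\mathbf g$, and likewise after the cut. The middle expression of the lemma equals $\mathbf f'^T|\mathbf N|\mathbf f$, where $\mathbf N=\tilde{\mathbf D}'^{1/2}(\mathbf S-\mathbf S')\tilde{\mathbf D}^{1/2}$. Its entries are
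$$\mathbf N_{ij}=\Big(\sqrt{d'_i/d_i}-1\Big)\tilde{\mathbf A}_{ij}+\big(\tilde{\mathbf A}_{ij}-\tilde{\mathbf A}'_{ij}\big)+\Big(1-\sqrt{d_j/d'_j}\Big)\tilde{\mathbf A}'_{ij}.$$
The first term vanishes unless $i\in\{u,v\}$, and its magnitude is at most $\mathbf P_{ij}$. The third vanishes unless $j\in\{u,v\}$, and its magnitude is at most $\mathbf P'_{ji}$. Therefore
$$\mathbf f'^T|\mathbf N|\mathbf f\le\sum_{i\in\{u,v\}}\big(f'_i(\mathbf P\mathbf f)_i+f_i(\mathbf P'\mathbf f')_i\big)+f'_uf_v+f'_vf_u\le2(g_u+g_v)(g'_u+g'_v).\qquad∎$$

### A.11 Proof of Lemma A.3

We have $\Phi=(1-\gamma)\sum_{i\ge0}\gamma^i\mathbf 1^T\mathbf S^i\mathbf 1$ and $0\le\mathbf 1^T\mathbf S^i\mathbf 1\le n$. Hence $\Phi\in[0,n]$. Define
$$\mathbf q=\tilde{\mathbf D}^{1/2}\mathbf 1,\qquad\mathbf M=\frac{\tilde{\mathbf D}-\gamma\tilde{\mathbf A}}{1-\gamma}=\tilde{\mathbf D}+(4K-1)(\tilde{\mathbf D}-\tilde{\mathbf A}),$$
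$$\boldsymbol\psi=\mathbf M^{-1}\mathbf q=(1-\gamma)\sum_{i\ge0}\gamma^i\mathbf P^i\tilde{\mathbf D}^{-1/2}\mathbf 1.$$
Then $\Phi=\mathbf q^T\boldsymbol\psi=\boldsymbol\psi^T\mathbf M\boldsymbol\psi$. Since $\gamma^{2K}\ge1/2$, we also have $\mathbf g\le8K\boldsymbol\psi$. It follows that
$$c\le128K^2(\psi_u+\psi_v)(\psi'_u+\psi'_v).\tag{11}$$

Put $\mathbf y=\boldsymbol\psi'-\boldsymbol\psi$. Expanding gives $\mathbf y^T\mathbf M'\mathbf y=\Phi'-2\mathbf q'^T\boldsymbol\psi+\boldsymbol\psi^T\mathbf M'\boldsymbol\psi$. Together with $\Phi=2\mathbf q^T\boldsymbol\psi-\boldsymbol\psi^T\mathbf M\boldsymbol\psi$, this yields the identity
$$\Phi'-\Phi=\mathbf y^T\mathbf M'\mathbf y+\boldsymbol\psi^T(\mathbf M-\mathbf M')\boldsymbol\psi-2(\mathbf q-\mathbf q')^T\boldsymbol\psi.$$

We bound its three terms. A graph Laplacian is positive semidefinite, so $\mathbf M'\succeq\tilde{\mathbf D}'\succeq\mathbf I$. Next,
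$$\mathbf M-\mathbf M'=\mathbf e_u\mathbf e_u^T+\mathbf e_v\mathbf e_v^T+(4K-1)(\mathbf e_u-\mathbf e_v)(\mathbf e_u-\mathbf e_v)^T.$$
Finally, $\mathbf q-\mathbf q'$ is supported on $\{u,v\}$, where $q_i-q'_i\le1/(2\sqrt{d'_i})$. As $\boldsymbol\psi\ge0$, we obtain
$$\Phi'-\Phi\ge\sum_{i\in\{u,v\}}\Big(y_i^2+\psi_i^2-\frac{\psi_i}{\sqrt{d'_i}}\Big)\ge\sum_{i\in\{u,v\}}\Big(y_i^2+\frac{\psi_i^2}2-\frac1{2d'_i}\Big).\tag{12}$$

The inequality $s(s+t)\le\frac54s^2+t^2$, with $s=\psi_u+\psi_v$ and $t=y_u+y_v$, gives
$$(\psi_u+\psi_v)(\psi'_u+\psi'_v)\le\sum_{i\in\{u,v\}}\Big(\frac52\psi_i^2+2y_i^2\Big)\le5(\Phi'-\Phi)+\frac52\Big(\frac1{d'_u}+\frac1{d'_v}\Big),$$
where the last step uses (12). Substituting into (11) proves (4). ∎
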